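\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\oB}{\overline{B}}
\newcommand{\BB}{\mathbb{B}_{\ell}}
\newcommand{\wN}{\widehat{N}}
\newcommand{\wD}{\widehat{D}^{*}}
\addtokomafont{disposition}{\rmfamily}

\begin{document}

\title{Sharp necessary conditions for approximately nondominated solutions of vector and set optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
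\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
We study approximately nondominated solutions of vector and set optimization problems whose ordering cone depends on the decision, on the outcome, or on both. Durea, G\"unther, Strugariu and Tammer obtained coderivative conditions for such solutions in finite dimensions, under Aubin and interiority assumptions. We remove these assumptions, find the optimal error term, and give versions in Asplund spaces. When the cones vary with a modulus of continuity $\omega$, we also prove an Ekeland-type principle that produces an exact nondominated solution of a perturbed vector problem, without transitivity of the domination relation. It yields a multiplier rule at a single point, in which the domination structure is not differentiated. For a tolerance $\delta$, a radius $\lambda$ and a $1$-Lipschitz objective, the constant in these last two results is $\min_{0<r\le\lambda}r^{-1}\big(\delta+\int_0^r\omega\big)$. We show that it is best possible for every $\omega$, $\delta$ and $\lambda$.
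\end{abstract}

\noindent\textbf{Mathematics subject classifications (MSC 2020):} 49J53, 49J52, 58E30, 90C29

\section{Introduction}

In a problem with a variable domination structure (vds), each alternative carries its own ordering cone. The model goes back to Yu \cite{Yu}; see the monograph \cite{Eich}. For an objective $F:X\rightrightarrows Y$, the cones are usually given either by a mapping $K:X\rightrightarrows Y$ or by a mapping $Q:Y\rightrightarrows Y$. Necessary conditions for exact nondominated solutions can be found in \cite{BHJN,BM,DST,YL}, and approximate solutions are studied in \cite{BEST,BMST,DGST,YL}.

Our starting point is the main result of Durea, G\"unther, Strugariu and Tammer \cite[Theorem 4.10]{DGST}. It concerns an $(\varepsilon,\delta,k)$-nondominated solution $(\bar x,\bar y)$ with respect to (wrt) $K$ on a closed set $\Omega$. The spaces are finite dimensional, $F$ and $K$ have closed graphs and the Aubin property, the unit vector $k$ is interior to $P:=\bigcap_{x\in B(\bar x,\varepsilon)}K(x)$, and $\varepsilon,\delta$ satisfy certain inequalities. The conclusion is that
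\begin{equation}\label{old}
0\in D^*F(x_1,y_1)(y^*-z^*)+D^*K(x_2,z_2)(y^*)+N(\Omega,x_3)+c\,\oB_{X^*}
\end{equation}
for some $y^*\in P^+$ with $\langle y^*,k\rangle=1$, some $z^*$ with $\|z^*\|\le 2c$, and points $x_1,x_2,x_3$ within $c$ of $\bar x$, $y_1$ within $c$ of $\bar y$, and $z_2$ within $c$ of $0$. The constant is
\begin{equation}\label{c0}
c=c_0(\delta):=(1-2\sqrt\delta)^{-2}-1>4\sqrt\delta+12\delta\qquad(0<\delta<1/4).
\end{equation}
The analogue for $Q$ is \cite[Theorem 4.15]{DGST}. We improve these theorems in two ways.

First, we show that the Aubin conditions, the interiority condition and the inequalities between $\varepsilon$ and $\delta$ are not needed. Theorem \ref{main1} holds in Asplund spaces, uses Fr\'echet objects, and has the optimal error $\delta/\lambda$ at distance $\lambda$. In infinite dimensions its general form contains an arbitrary weak$^*$ neighborhood of zero. Under Aubin and interiority assumptions this neighborhood disappears and the three base points coincide. In finite dimensions, \eqref{old} follows for every $c>\max\{\sqrt\delta,\delta/\varepsilon\}$ (Corollary \ref{cor}).

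Second, we eliminate the coderivative of the vds. If the cones have a modulus of continuity $\omega$, Theorem \ref{main2} gives a multiplier rule at one point, with the multiplier in the dual of the cone at that same point. The error is governed by
\begin{equation}\label{Gamma}
\Gamma_\omega(\delta,\lambda):=\min_{0<r\le\lambda}\frac1r\Big(\delta+\int_0^r\omega(t)\,dt\Big),
\end{equation}
and this constant is optimal for all values of the parameters. The source of this rule is a variational principle (Theorem \ref{vp}) which gives an exact nondominated solution of a perturbed vector problem. The concluding section of \cite{DGST} asks for such a principle. We show that it is false with the constants of \cite[Theorem 3.1]{DGST}, and that \eqref{Gamma} is the correct replacement.

Several of our tools are well known. We use the Gerstewitz functional \cite{GW,GRTZ}, with a variable cone as in \cite{BEST,DGST}. Treating $K$ and $Q$ together on $X\times Y$ follows \cite[Remark 2.6]{DGST}. The passage from Ekeland's Variational Principle (EVP) to approximate multiplier rules, which underlies Theorem \ref{main1}, goes back to \cite{Ek}; for a fixed cone see \cite{DDT,Tam}. Variational principles for nondominated solutions appear in \cite[Theorem 4.7]{BEST}, \cite[Theorem 3.9 and Section 4]{BMST} and \cite[Theorem 3.1]{DGST}. The principles for efficient solutions collected in \cite[Theorems 3.2, 3.4, 3.6]{BMST} assume inclusions between the cones at different points. We know of no earlier principle in which a modulus of continuity replaces such inclusions, or in which the optimal constant for a variable cone is determined.

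Section \ref{s2} contains the solution concept and the tools. Section \ref{s3} treats single-valued objectives: the variational principle, the multiplier rule and their sharpness. Section \ref{s4} proves the two main theorems for set-valued objectives, and Section \ref{s5} concludes.

\medskip
Throughout, $X$ and $Y$ are real normed spaces. We write $B(x,r)$ and $\oB(x,r)$ for open and closed balls, $\oB_{X^*}$ for the closed dual unit ball, and $\iota_A$ for the function equal to $0$ on $A$ and to $+\infty$ elsewhere. Also, $t_+:=\max\{t,0\}$ and $C^+:=\{y^*\in Y^*\mid\langle y^*,y\rangle\ge0\text{ for all }y\in C\}$.

\section{Approximate solutions and variable domination structures}\label{s2}

Let $F:X\rightrightarrows Y$, let $\Omega\subseteq X$ be closed, and fix $k\in Y\setminus\{0\}$. We consider the problem of minimizing $F$ on $\Omega$. Points of $X\times Y$ are written $w=(x,y)$, and
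\[
G:=\Gr F\cap(\Omega\times Y).
\]
A \emph{vds} on a set $M$ is a mapping $M\rightrightarrows Y$ whose values are closed convex pointed cones.

\begin{df}\label{sol}
Let $\Theta$ be a vds on $X\times Y$, $\varepsilon\in(0,+\infty]$ and $\delta>0$. A point $\bar w=(\bar x,\bar y)\in G$ is an $(\varepsilon,\delta,k)$-nondominated solution wrt $\Theta$ if
\[
\bar y-\delta k-y\notin\Theta(x,y)\setminus\{0\}\quad\text{for all }(x,y)\in G\text{ with }\|x-\bar x\|<\varepsilon.
\]
If this holds with $\delta=0$ for some $\varepsilon$, then $\bar w$ is a local nondominated solution.
\end{df}

The choices $\Theta(x,y)=K(x)$ and $\Theta(x,y)=Q(y)$ give the two notions of \cite[Definition 2.4]{DGST}. For $Q$, that definition omits $y=\bar y$, which makes no difference when $k\in Q(\bar y)$. If $F=f$ is single-valued, we call $\bar x$ the solution.

For a closed convex pointed cone $C$ containing $k$, put
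\[
s_C(y):=\inf\{t\in\R\mid tk-y\in C\},\qquad \Lambda(C):=\{y^*\in C^+\mid\langle y^*,k\rangle=1\}.
\]
The following properties are standard consequences of the definition; see \cite{DT,GRTZ}.

\begin{lm}\label{ger}
(i) The function $s_C:Y\to\R\cup\{+\infty\}$ is lower semicontinuous and sublinear, $s_C(0)=0$, and $s_C(y+tk)=s_C(y)+t$.

(ii) $s_C(y)\le t$ if and only if $tk-y\in C$. If $s_C(y)<t$, then $tk-y\in C\setminus\{0\}$.

(iii) $\partial s_C(y)\subseteq\partial s_C(0)=\Lambda(C)$ for every $y$.

(iv) $\oB(k,\rho)\subseteq C$ if and only if $s_C\le\rho^{-1}\|\cdot\|$. In this case $s_C$ is $\rho^{-1}$-Lipschitz.
\end{lm}

When the vds is clear, $s_x$ denotes the functional associated with the cone at $x$. By (ii), an $(\varepsilon,\delta,k)$-nondominated solution satisfies
\begin{equation}\label{lower}
s_w(y-\bar y)\ge-\delta\quad\text{for all }w\in G\text{ with }\|x-\bar x\|<\varepsilon\text{ and }k\in\Theta(w).
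\end{equation}

\begin{df}
A modulus is a continuous, nondecreasing and subadditive function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A vds on a metric space $(M,d)$ is $\omega$-continuous if all its values contain $k$ and
\begin{equation}\label{oc}
s_u(y)\le s_x(y)+\omega(d(u,x))\,\|y\|\quad\text{for all }u,x\in M,\ y\in Y.
\end{equation}
\end{df}

This does not require the cones to have interior points. For instance, every constant vds containing $k$ satisfies \eqref{oc} with $\omega=0$.

Recall that a mapping $H$ has the Aubin property around $(\bar x,\bar y)\in\Gr H$ if there are $L_0,\mu>0$ with $H(x)\cap\oB(\bar y,\mu)\subseteq H(u)+L_0\|u-x\|\oB(0,1)$ for all $u,x$ near $\bar x$. The next lemma shows that the hypotheses of \cite[Theorem 4.10]{DGST} imply \eqref{oc} locally, with a linear modulus.

\begin{lm}\label{aub}
Let $K$ be a vds on a normed space. Suppose that $K$ has the Aubin property around $(\bar x,0)$ and that $\oB(k,\rho)\subseteq K(x)$ for all $x$ near $\bar x$. Then $K$ is $\omega$-continuous near $\bar x$ with $\omega(t)=Lt$ for some $L>0$. Moreover, $(x,y)\mapsto s_x(y)$ is Lipschitz near $(\bar x,v)$ for every $v\in Y$.
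\end{lm}

\begin{proof}
Take $u,x$ near $\bar x$. Since the values are cones, the Aubin property gives $d(z,K(u))\le L_0\mu^{-1}\|z\|\,\|u-x\|$ for all $z\in K(x)$. For $y\in Y$, the vector $z:=s_x(y)k-y$ lies in $K(x)$, and $\|z\|\le(1+\|k\|/\rho)\|y\|$. The function $s_u$ is $\rho^{-1}$-Lipschitz and nonpositive on $-K(u)$. Hence
\[
s_u(y)-s_x(y)=s_u(-z)\le\rho^{-1}d(z,K(u))\le L\|u-x\|\,\|y\|,\qquad L:=\frac{L_0}{\mu\rho}\Big(1+\frac{\|k\|}{\rho}\Big).
\]
It follows that $|s_u(y')-s_x(y)|\le\rho^{-1}\|y'-y\|+L\|u-x\|\,\|y\|$ for all $y,y'$.
\end{proof}

We use the EVP \cite{Ek} in the following form. If $g$ is lower semicontinuous and bounded below on a complete metric space, $g(\bar x)$ is finite and $\gamma>0$, then some $\hat x$ satisfies $g(\hat x)+\gamma d(\hat x,\bar x)\le g(\bar x)$ and minimizes $g+\gamma d(\cdot,\hat x)$.

Generalized differentiation is as in \cite{Mor}. The symbols $\wN$, $\widehat\partial$, $\wD$ denote the Fr\'echet normal cone, subdifferential and coderivative, and $N$, $\partial$, $D^*$ denote the limiting ones. In particular, $x^*\in D^*F(x,y)(y^*)$ means $(x^*,-y^*)\in N(\Gr F,(x,y))$. The following rules hold in Asplund spaces, for lower semicontinuous functions that are finite at $z$.

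\begin{itemize}
\item[(R1)] If $0\in\widehat\partial(g_1+\dots+g_m)(z)$, then for every $\eta>0$ and every weak$^*$ neighborhood $V$ of zero there are $z_i\in B(z,\eta)$ with $0\in\sum_i\widehat\partial g_i(z_i)+V$ (see \cite{Fab,Iof}).
\item[(R2)] If all but one of the $g_i$ are Lipschitz near $z$, then $\partial(\sum_i g_i)(z)\subseteq\sum_i\partial g_i(z)$ \cite[Theorem 2.33]{Mor}.
\item[(R3)] Every element of $\partial g(z)$ is the weak$^*$ limit of a sequence $z_n^*\in\widehat\partial g(z_n)$ with $z_n\to z$ \cite[Theorem 2.34]{Mor}.
\item[(R4)] If $h$ is Lipschitz near $z$ and $g$ is Lipschitz near $h(z)$, then $\partial(g\circ h)(z)$ is contained in the union of the sets $D^*h(z)(v^*)$ over $v^*\in\partial g(h(z))$. This follows from (R2) and (R3), applied to $(z,v)\mapsto g(v)+\iota_{\Gr h}(z,v)$.
\item[(R5)] If $F$ has closed graph and the Aubin property around $w=(x,y)\in G$, then $N(G,w)\subseteq N(\Gr F,w)+N(\Omega,x)\times\{0\}$ \cite[Corollary 3.11, Proposition 3.12]{Mor}.
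\end{itemize}

\section{Necessary conditions for single-valued objectives}\label{s3}

The usual proofs of the EVP concatenate descent steps. With a variable cone this fails, because each step is a descent only for the cone at its own endpoint. We therefore record the length $T$ of the path already covered, and keep an estimate of the total descent for all the cones simultaneously.

\begin{thm}\label{vp}
Let $(M,d)$ be a complete metric space, $f:M\to Y$, and let $K$ be a vds on $M$ whose values contain $k$. Let $\bar x\in M$, $\delta,\lambda>0$, let $\omega$ be a modulus, and put $\Gamma:=\Gamma_\omega(\delta,\lambda)$. Assume the following.

(a) \textsc{(Semicontinuity condition)} For every $u\in M$, the function $x\mapsto s_u(f(x)-f(\bar x))$ is lower semicontinuous.

(b) \textsc{(Variation condition)} For all $u,x,x'\in M$,
\[
s_u(f(x)-f(x'))\le s_x(f(x)-f(x'))+\omega(d(u,x))\,d(x,x').
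\]

(c) \textsc{(Approximate solution condition)} $f(\bar x)-\delta k-f(x)\notin K(x)\setminus\{0\}$ for all $x\in M$.

\noindent Then there is $\hat x\in M$ such that:

(i) $f(\bar x)-f(\hat x)-\frac{\delta}{\lambda}d(\hat x,\bar x)k\in K(\hat x)$;

(ii) $d(\hat x,\bar x)\le\lambda$;

(iii) $s_x(f(x)-f(\hat x))+\Gamma d(x,\hat x)\ge0$ for all $x\in M$.

\noindent In particular, for every $\gamma>\Gamma$ the point $\hat x$ is nondominated for $f+\gamma d(\cdot,\hat x)k$ on $M$:
\begin{equation}\label{exact}
f(\hat x)\notin f(x)+\gamma d(x,\hat x)k+K(x)\quad\text{for all }x\ne\hat x.
\end{equation}
If $\omega(\lambda)<\Gamma$, then \eqref{exact} also holds for $\gamma=\Gamma$.
\end{thm}

\begin{proof}
Let $r\in(0,\lambda]$ attain the minimum in \eqref{Gamma}. The derivative of the minimized function at $r$ equals $(\omega(r)-\Gamma)/r$, and it is nonpositive. Thus
\begin{equation}\label{r}
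\int_0^r\omega(t)\,dt=\Gamma r-\delta,\qquad\omega(r)\le\Gamma.
\end{equation}
Let $S$ be the set of pairs $(x,T)\in M\times[0,r]$ such that $d(x,\bar x)\le T$ and
\begin{equation}\label{S}
s_u(f(x)-f(\bar x))\le-\Gamma T+\int_0^T\omega\big(d(u,x)+t\big)\,dt\quad\text{for all }u\in M.
\end{equation}
The set $S$ contains $(\bar x,0)$. By (a) it is closed, hence complete for the metric $\max\{d(x,x'),|T-T'|\}$. Apply the EVP to the function $(x,T)\mapsto-T$ on $S$, with constant $1/2$. We obtain $(\hat x,\hat T)\in S$ such that $T-\hat T\le\frac12\max\{d(x,\hat x),|T-\hat T|\}$ for all $(x,T)\in S$. Consequently,
\begin{equation}\label{max}
\big(x,\hat T+d(x,\hat x)\big)\notin S\quad\text{for all }x\neq\hat x.
\end{equation}

Assertion (ii) holds because $d(\hat x,\bar x)\le\hat T\le r\le\lambda$. The function $T\mapsto\int_0^T\omega-\Gamma T$ is convex, vanishes at $0$, and equals $-\delta$ at $r$. So \eqref{S} with $u=\hat x$ gives
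\[
s_{\hat x}(f(\hat x)-f(\bar x))\le-\frac{\delta}{r}\hat T\le-\frac\delta\lambda d(\hat x,\bar x),
\]
which is (i).

To prove (iii), let $x\ne\hat x$ and $h:=d(x,\hat x)$, and suppose that
\[
s_x(f(x)-f(\hat x))=-\Gamma h-\theta\quad\text{with }\theta\ge0.
\]
Put $T:=\hat T+h$. Take $u\in M$ and put $a:=d(u,x)$, so that $d(u,\hat x)\le a+h$. Sublinearity of $s_u$, condition (b), and \eqref{S} for $(\hat x,\hat T)$ give
\begin{align}
s_u(f(x)-f(\bar x))&\le s_u(f(x)-f(\hat x))+s_u(f(\hat x)-f(\bar x))\nonumber\\
&\le-\Gamma T-\theta+h\,\omega(a)+\int_h^T\omega(a+t)\,dt.\label{step}
\end{align}
Since $h\,\omega(a)\le\int_0^h\omega(a+t)\,dt$, the pair $(x,T)$ satisfies \eqref{S}. Also $d(x,\bar x)\le T$. By \eqref{max}, we must therefore have $T>r$.

Now take $u=x$ in \eqref{step}. The left-hand side is at least $-\delta$, by (c) and Lemma \ref{ger}(ii). Since $h=T-\hat T\ge T-r>0$, we get
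\[
-\delta\le-\Gamma T-\theta+\int_{T-r}^T\omega(t)\,dt.
\]
By subadditivity and \eqref{r},
\[
\int_{T-r}^T\omega(t)\,dt=\int_0^r\omega(t)\,dt+\int_0^{T-r}\big(\omega(t+r)-\omega(t)\big)\,dt\le\Gamma r-\delta+(T-r)\,\omega(r).
\]
Combining the last two displays yields
\[
\theta+(T-r)\big(\Gamma-\omega(r)\big)\le0.
\]
Both terms are nonnegative, so $\theta=0$ and $\omega(r)=\Gamma$. This proves (iii). It also shows that (iii) is strict for $x\neq\hat x$ when $\omega(\lambda)<\Gamma$. The assertions about \eqref{exact} follow from Lemma \ref{ger}(ii).
\end{proof}

\begin{rmk}\label{lip}
If $f$ is $\ell$-Lipschitz and $K$ is $\omega$-continuous, then (a) and (b) hold with the modulus $\ell\omega$. If $K$ is constant, then (b) holds for every $f$ with $\omega=0$, and $\Gamma=\delta/\lambda$. So the theorem contains the usual EVP for real-valued functions.

For $\omega(t)=Lt^\alpha$ with $0<\alpha\le1$, put $r_*:=\big(\frac{(1+\alpha)\delta}{\alpha L}\big)^{1/(1+\alpha)}$. Then
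\[
\Gamma_\omega(\delta,\lambda)=\frac\delta\lambda+\frac{L\lambda^\alpha}{1+\alpha}\quad\text{if }\lambda\le r_*,\qquad\Gamma_\omega(\delta,\lambda)=Lr_*^\alpha\quad\text{if }\lambda\ge r_*.
\]
For $\alpha=1$ the latter value is $\sqrt{2L\delta}$.
\end{rmk}

The principle gives a multiplier rule in which only $f$ and $\Omega$ are differentiated.

\begin{thm}\label{single}
Let $X,Y$ be Asplund spaces, and let $\bar x$ be an $(\varepsilon,\delta,k)$-nondominated solution wrt $K$ for $f:X\to Y$ on $\Omega$. Assume the following.

(a) \textsc{(Continuity conditions)} $f$ is $\ell$-Lipschitz on $B(\bar x,\varepsilon)$, and $K$ is $\omega$-continuous on $\Omega\cap B(\bar x,\varepsilon)$.

(b) \textsc{(Interiority condition)} $k\in\inte K(\bar x)$.

\noindent Then for every $\lambda\in(0,\varepsilon)$ there are $\hat x\in\Omega\cap\oB(\bar x,\lambda)$ and $y^*\in\Lambda(K(\hat x))$ such that
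\[
0\in D^*f(\hat x)(y^*)+N(\Omega,\hat x)+\Gamma_{\ell\omega}(\delta,\lambda)\,\oB_{X^*}.
\]
\end{thm}

\begin{proof}
Put $\Gamma:=\Gamma_{\ell\omega}(\delta,\lambda)$ and fix $\varepsilon'\in(\lambda,\varepsilon)$. Apply Theorem \ref{vp} on $M:=\Omega\cap\oB(\bar x,\varepsilon')$. The resulting point $\hat x$ is interior to the ball. For $x\in M$ and $h:=\|x-\hat x\|$, assertion (iii) and \eqref{oc} give
\[
s_{\hat x}(f(x)-f(\hat x))\ge-\Gamma h-\ell\,\omega(h)\,h.
\]
Since $\omega(h)\to0$ as $h\to0$, it follows that
\[
0\in\widehat\partial\big(s_{\hat x}(f(\cdot)-f(\hat x))+\Gamma\|\cdot-\hat x\|+\iota_\Omega\big)(\hat x).
\]
By (b), \eqref{oc} and Lemma \ref{ger}(iv), the function $s_{\hat x}$ is Lipschitz. The conclusion follows from (R2), (R4) and Lemma \ref{ger}(iii).
\end{proof}

We next show that the constant is optimal in both theorems, for every choice of the parameters.

\begin{thm}\label{sharp}
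Let $\omega$ be a modulus, $\ell,\delta,\lambda>0$ and $0\le\gamma<\beta<\Gamma_{\ell\omega}(\delta,\lambda)$. There exist a finite dimensional space $Y$, a vector $k$, an $\ell$-Lipschitz piecewise affine mapping $f:\R\to Y$, and an $\omega$-continuous closed-graph vds $K$ on $\R$ with $k\in\inte\bigcap_xK(x)$, for which the following holds. The point $0$ is a $(+\infty,\delta,k)$-nondominated solution on $\Omega=\R$, and for every $\hat x\in[-\lambda,\lambda]$:

(i) $\hat x$ is not a local nondominated solution for $f+\gamma|\cdot-\hat x|k$;

(ii) if $x$ is close enough to $\hat x$, $y^*\in\Lambda(K(\hat x))$, $z^*\in Y^*$ and $x^*\in D^*f(x)(y^*-z^*)$, then $|x^*|+\ell\|z^*\|\ge\beta$.

\noindent One can take $\|k\|=1$ if $\beta\le\ell$, and $K$ constant if $\omega=0$.
\end{thm}

\begin{proof}
By \eqref{Gamma}, the function $x\mapsto\delta+\ell\int_0^x\omega-\beta x$ is positive on $[0,\lambda]$. So it has a positive minimum $m$ on $[0,b]$ for some $b>\lambda$. Choose $n$ so large that $\tau:=b/n$ satisfies $\ell b\,\omega(\tau)<m$, and put $t_j:=j\tau$.

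Let $Y:=\R^n\times\R$ with the norm $\|(v,t)\|:=\max\{\|v\|_1,\kappa|t|\}$, where $\kappa:=\min\{1,\ell/\beta\}$, and let $k:=(0,1)$. For $j=1,\dots,n$, define
\[
g_j(x):=\ell\min\{(x-t_{j-1})_+,\tau\},\qquad q_j(x):=\omega\big((\min\{x,b\}-t_j)_+\big),
\]
and set
\[
f(x):=\big(g(x),-\beta\min\{x,b\}\big),\qquad K(x):=\Big\{(v,t)\ \Big|\ t+\langle q(x),v\rangle\ge\sum_j(v_j)_+\Big\}.
\]
The mapping $f$ is $\ell$-Lipschitz and $f(0)=0$. Each $K(x)$ is a closed convex cone. It is pointed, because $\pm(v,t)\in K(x)$ forces $\|v\|_1=0$ and then $t=0$. As $q$ is continuous and bounded, $K$ has closed graph and $k\in\inte\bigcap_xK(x)$. Moreover,
\[
s_x(v,t)=t+\langle q(x),v\rangle+\sum_j(-v_j)_+.
\]
Since $\|q(u)-q(x)\|_\infty\le\omega(|u-x|)$, the vds $K$ is $\omega$-continuous.

We check that $s_x(f(x))>-\delta$ for all $x$; by Lemma \ref{ger}(ii), this makes $0$ a $(+\infty,\delta,k)$-nondominated solution. For $x\le0$ we have $s_x(f(x))=-\beta x\ge0$. For $x\ge b$ the value is the same as at $b$. Let $x\in[0,b]$. If $q_j(x)\ne0$, then $x>t_j$ and $g_j(x)=\ell\tau$. Comparing a Riemann sum with $\int_0^b\omega((x-t)_+)\,dt$, we find
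\[
s_x(f(x))=-\beta x+\ell\tau\sum_{j=1}^n\omega\big((x-t_j)_+\big)\ge-\beta x+\ell\int_0^x\omega(t)\,dt-\ell b\,\omega(\tau)>-\delta.
\]

Now let $x<b$, and let $p$ be a one-sided derivative of $f$ at $x$. Either $p=(0,-\beta)$, or $p=(\ell e_j,-\beta)$, where $e_j$ is the $j$th unit vector and $x\in[t_{j-1},t_j]$. In the second case $q_j(x)=0$. In both cases,
\begin{equation}\label{der}
s_x(p)=-\beta,\qquad\|p\|\le\ell.
\end{equation}

For $x>\hat x$ close to $\hat x$, we have $f(x)-f(\hat x)=(x-\hat x)f'(x)$. Hence
\[
s_x\big(f(x)+\gamma|x-\hat x|k-f(\hat x)\big)=(\gamma-\beta)(x-\hat x)<0,
\]
and (i) follows from Lemma \ref{ger}(ii).

For (ii), we use the identity $D^*f(x)(v^*)=\partial(v^*\circ f)(x)$, valid for Lipschitz mappings into finite dimensional spaces \cite[Theorem 1.90]{Mor}. For $x$ close to $\hat x$, this set lies in the interval spanned by the numbers $\langle v^*,p\rangle$, where $p$ is a one-sided derivative of $f$ at $\hat x$. Since $y^*\le s_{\hat x}$, \eqref{der} gives $\langle y^*-z^*,p\rangle\le-\beta+\ell\|z^*\|$. Thus $x^*\le-\beta+\ell\|z^*\|$, which proves (ii).
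\end{proof}

\begin{rmk}
A nonzero modulus is positive on $(0,\infty)$, so it satisfies $\Gamma_{\ell\omega}(\delta,\sqrt\delta)>\sqrt\delta$. By Theorem \ref{sharp}(i), the scalarized conclusion of \cite[Theorem 3.1]{DGST}, in which the radius and the perturbation constant are both $\sqrt\delta$, cannot be turned into a nondomination statement with the same constants. This is so even for Lipschitz data.
\end{rmk}

For a fixed cone, the error $\delta/\lambda$ tends to zero as $\lambda$ grows. For a variable cone there can be a positive lower bound on the whole space. The next example shows this with smooth data and $\dim Y=3$. It also shows that the exponent in Remark \ref{lip} is already optimal in this dimension.

\begin{ex}
Let $0<\alpha\le1$, $a:=\delta^{\alpha/(1+\alpha)}$, $\nu:=a/\delta$ and $e(x):=(\cos\nu x,\sin\nu x)$. In the Euclidean space $Y=\R^2\times\R$, take $k=(0,1)$ and
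\[
f(x):=\big(\nu^{-1}(-\sin\nu x,\cos\nu x-1),0\big),\qquad K(x):=\{(v,t)\mid t+a\langle e(x),v\rangle\ge\tfrac a2\|v\|\}.
\]
Then $s_x(v,t)=t+a\langle e(x),v\rangle+\frac a2\|v\|$, and $f$ is $1$-Lipschitz. Since $a\nu^\alpha=1$, the vds is $\omega$-continuous with $\omega(t)=2t^\alpha$. We have $s_x(f(x))=-\delta\sin\nu x+\frac a2\|f(x)\|>-\delta$, so $0$ is a $(+\infty,\delta,k)$-nondominated solution. However, $f'(x)=(-e(x),0)$, and therefore
\[
\langle y^*,f'(x)\rangle\le s_x(f'(x))=-\tfrac12\,\delta^{\alpha/(1+\alpha)}\quad\text{for all }x\in\R\text{ and }y^*\in\Lambda(K(x)).
\]
\end{ex}

\section{Necessary conditions for set-valued objectives}\label{s4}

In this section $X,Y$ are Asplund spaces, $\Omega$ is closed, and $F$ has closed graph. We fix an arbitrary weight $\ell>0$ and equip $X\times Y$ with the norm
\[
\|(x,y)\|_\ell:=\max\{\|x\|,\|y\|/\ell\}.
\]
Its dual unit ball is $\BB:=\{(x^*,z^*)\mid\|x^*\|+\ell\|z^*\|\le1\}$. For a given solution $\bar w$, we put $U:=\{w\mid\|w-\bar w\|_\ell<\varepsilon\}$.

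\subsection{Conditions with the coderivative of the vds}

Both main theorems use the following passage from a primal inequality to dual conditions.

\begin{pr}\label{dual}
Let $\Theta$ be a closed-graph vds on $X\times Y$ with $k\in\Theta(w)$ for all $w$ near $\hat w=(\hat x,\hat y)\in G$. Let $a\in Y$, $\gamma\ge0$ and $\sigma(w):=s_w(y-a)$. Suppose that $\sigma(\hat w)$ is finite and that
\begin{equation}\label{primal}
\sigma(w)\ge\sigma(\hat w)-\gamma\|w-\hat w\|_\ell-o(\|w-\hat w\|_\ell)\quad\text{as }w\to\hat w\text{ in }G.
\end{equation}
Put $\hat z:=a+\sigma(\hat w)k-\hat y\in\Theta(\hat w)$.

(i) For every $\eta>0$ and every weak$^*$ neighborhood $V$ of zero in $X^*\times Y^*$, there are $w_1\in\Gr F$, $(w_2,z_2)\in\Gr\Theta$ and $x_3\in\Omega$, within $\eta$ of $\hat w$, $(\hat w,\hat z)$ and $\hat x$ respectively, and $y^*\in\Lambda(\Theta(w_2))$ such that
\begin{equation}\label{fuzzy}
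0\in(0,y^*)+\wN(\Gr F,w_1)+\wD\Theta(w_2,z_2)(y^*)+\wN(\Omega,x_3)\times\{0\}+\gamma\BB+V.
\end{equation}

(ii) Suppose that $\Theta$ has the Aubin property around $(\hat w,0)$, and that some ball centered at $k$ lies in $\Theta(w)$ for all $w$ near $\hat w$. Then there is $y^*\in\Lambda(\Theta(\hat w))$ with $\langle y^*,\hat z\rangle=0$ and
\begin{equation}\label{point}
0\in(0,y^*)+N(G,\hat w)+D^*\Theta(\hat w,\hat z)(y^*)+\gamma\BB.
\end{equation}
\end{pr}

\begin{proof}
(i) Define $\chi(tk):=t$ for $t\in\R$, and $\chi:=+\infty$ outside $\R k$. Consider the following lower semicontinuous functions of $(w,z)\in(X\times Y)\times Y$:
\[
g_0:=\chi(y+z-a)+\gamma\|w-\hat w\|_\ell,\quad g_1:=\iota_{\Gr F}(w),\quad g_2:=\iota_{\Gr\Theta}(w,z),\quad g_3:=\iota_\Omega(x).
\]
If their sum is finite at $(w,z)$, then $w\in G$, $z\in\Theta(w)$ and $y+z-a=tk$ for some $t$, so $t\ge\sigma(w)$. At $(\hat w,\hat z)$ the sum equals $\sigma(\hat w)$. Hence \eqref{primal} gives $0\in\widehat\partial(g_0+g_1+g_2+g_3)(\hat w,\hat z)$.

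The function $g_0$ is convex and its norm term is continuous. Its subgradients therefore have the form $((0,p)+b,\,p)$ with $\langle p,k\rangle=1$ and $b\in\gamma\BB$. By (R1), there are points $w_1$, $(w_2,z_2)$, $x_3$ as in the statement, such $p$ and $b$, and normals
\[
n_1\in\wN(\Gr F,w_1),\qquad(n_2,-p')\in\wN(\Gr\Theta,(w_2,z_2)),\qquad n_3\in\wN(\Omega,x_3),
\]
for which
\[
e:=(0,p)+b+n_1+n_2+(n_3,0)\quad\text{and}\quad e':=p-p'
\]
lie in any prescribed weak$^*$ neighborhoods of zero. In particular, $\tau:=\langle p',k\rangle=1-\langle e',k\rangle$ is as close to $1$ as we wish. With $y^*:=p'/\tau$ we obtain
\[
(0,y^*)+\tau^{-1}\big(n_1+n_2+(n_3,0)\big)+b=\tau^{-1}\big(e-(0,e')\big)+(1-\tau^{-1})b.
\]
Since $\gamma\BB$ is bounded, the right-hand side lies in $-V$ when the prescribed neighborhoods are small enough. This gives \eqref{fuzzy}. Finally, $-y^*$ is normal to the convex cone $\Theta(w_2)$ at $z_2$, so $y^*\in\Theta(w_2)^+$.

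(ii) Put $\Sigma(w,v):=s_w(v)$ and $\hat v:=\hat y-a$. By Lemma \ref{aub}, $\Sigma$ is Lipschitz near $(\hat w,v)$ for every $v$. By \eqref{primal}, $0\in\widehat\partial(\sigma+\gamma\|\cdot-\hat w\|_\ell+\iota_G)(\hat w)$. Apply (R2), and then (R4) with the affine mapping $w\mapsto(w,y-a)$. We find $(w^*,y^*)\in\partial\Sigma(\hat w,\hat v)$ with
\[
0\in w^*+(0,y^*)+N(G,\hat w)+\gamma\BB.
\]
By (R3), $(w^*,y^*)$ is the weak$^*$ limit of some $(w_n^*,y_n^*)\in\widehat\partial\Sigma(w_n,v_n)$ with $(w_n,v_n)\to(\hat w,\hat v)$. Put $t_n:=\Sigma(w_n,v_n)$ and $z_n:=t_nk-v_n$. Then $z_n\in\Theta(w_n)$ and $z_n\to\hat z$. For $(w,z)\in\Gr\Theta$ near $(w_n,z_n)$,
\[
\Sigma(w,t_nk-z)\le t_n=\Sigma(w_n,t_nk-z_n).
\]
The definition of a Fr\'echet subgradient now gives $(w_n^*,-y_n^*)\in\wN(\Gr\Theta,(w_n,z_n))$. Hence $w^*\in D^*\Theta(\hat w,\hat z)(y^*)$, and \eqref{point} holds.

By convexity of $\Sigma(w_n,\cdot)$, we have $\langle y_n^*,v-v_n\rangle\le\Sigma(w_n,v)-\Sigma(w_n,v_n)$ for all $v$. The sequence $(y_n^*)$ is bounded, so in the limit $y^*\in\partial s_{\hat w}(\hat v)\subseteq\Lambda(\Theta(\hat w))$. Sublinearity gives $\langle y^*,\hat v\rangle=s_{\hat w}(\hat v)$, that is, $\langle y^*,\hat z\rangle=0$.
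\end{proof}

Our first main result follows.

\begin{thm}\label{main1}
Let $\Theta$ be a closed-graph vds on $X\times Y$. Assume the following.

(a) \textsc{(Approximate solution condition)} $\bar w=(\bar x,\bar y)$ is an $(\varepsilon,\delta,k)$-nondominated solution wrt $\Theta$.

(b) \textsc{(Direction condition)} $k\in P_U:=\bigcap_{w\in U}\Theta(w)$.

\noindent Then for every $\lambda\in(0,\varepsilon)$ there are $\hat w=(\hat x,\hat y)\in G$ and $\hat z\in\Theta(\hat w)$ with
\[
\|\hat x-\bar x\|\le\lambda,\qquad\|\hat y-\bar y\|\le\ell\lambda,\qquad\|\hat z\|\le\ell\lambda+\delta\|k\|,
\]
and with the following properties.

(i) For every $\eta>0$ and every weak$^*$ neighborhood $V$ of zero, \eqref{fuzzy} holds with $\gamma=\delta/\lambda$, for some $w_1$, $(w_2,z_2)$, $x_3$ within $\eta$ of $\hat w$, $(\hat w,\hat z)$, $\hat x$ and some $y^*\in\Lambda(\Theta(w_2))$.

(ii) If $k\in\inte P_U$ and $\Theta$ has the Aubin property around $(\hat w,0)$, then \eqref{point} holds with $\gamma=\delta/\lambda$, for some $y^*\in\Lambda(\Theta(\hat w))$ with $\langle y^*,\hat z\rangle=0$.
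\end{thm}

\begin{proof}
Fix $\varepsilon'\in(\lambda,\varepsilon)$. Let $M:=\{w\in G\mid\|w-\bar w\|_\ell\le\varepsilon'\}$ and $\sigma(w):=s_w(y-\bar y)$. On $M$, the inequality $\sigma(w)\le t$ is equivalent to $(w,\bar y+tk-y)\in\Gr\Theta$, so $\sigma$ is lower semicontinuous. Also $\sigma(\bar w)=0$, and $\sigma\ge-\delta$ on $M$ by \eqref{lower}. The EVP gives a point $\hat w$ that minimizes $\sigma+\frac\delta\lambda\|\cdot-\hat w\|_\ell$ on $M$ and satisfies
\[
\sigma(\hat w)+\frac\delta\lambda\|\hat w-\bar w\|_\ell\le0.
\]
Thus $\|\hat w-\bar w\|_\ell\le\lambda<\varepsilon'$ and $\sigma(\hat w)\in[-\delta,0]$. The vector $\hat z:=\bar y+\sigma(\hat w)k-\hat y$ satisfies the stated bound. It remains to apply Proposition \ref{dual} with $a=\bar y$ and $\gamma=\delta/\lambda$.
\end{proof}

\begin{rmk}\label{KQ}
In (ii), suppose also that $\Omega=X$ or that $F$ has the Aubin property around $\hat w$. By (R5), condition \eqref{point} gives $x^*,z^*$ with $\|x^*\|+\ell\|z^*\|\le\delta/\lambda$ such that
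\begin{align}
x^*&\in D^*F(\hat x,\hat y)(y^*-z^*)+D^*K(\hat x,\hat z)(y^*)+N(\Omega,\hat x)&&\text{if }\Theta(x,y)=K(x),\label{formK}\\
x^*&\in D^*F(\hat x,\hat y)(y^*+v^*-z^*)+N(\Omega,\hat x)&&\text{if }\Theta(x,y)=Q(y),\label{formQ}
\end{align}
where $v^*\in D^*Q(\hat y,\hat z)(y^*)$. Condition \eqref{fuzzy} can be rewritten in the same way. The Aubin property around the reference points implies it around $\hat w$ and $(\hat w,0)$ when $\lambda$ is small enough.
\end{rmk}

In finite dimensions $V$ can be a small ball, and we obtain the announced strengthening of \cite[Theorems 4.10 and 4.15]{DGST}.

\begin{cor}\label{cor}
Let $X,Y$ be finite dimensional, $\|k\|=1$, $0<\delta\le1/4$ and $c>\max\{\sqrt\delta,\delta/\varepsilon\}$.

(i) Let $(\bar x,\bar y)$ be an $(\varepsilon,\delta,k)$-nondominated solution wrt a closed-graph vds $K$, and let $k\in P:=\bigcap_{x\in B(\bar x,\varepsilon)}K(x)$. Then there are $y^*\in\Lambda(P)$ and $x^*,z^*$ with $\|x^*\|+\frac12\|z^*\|<c$ such that
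\[
x^*\in\wD F(x_1,y_1)(y^*-z^*)+\wD K(x_2,z_2)(y^*)+\wN(\Omega,x_3).
\]

(ii) Let $(\bar x,\bar y)$ be an $(\varepsilon,\delta,k)$-nondominated solution wrt a closed-graph vds $Q$, and let $k\in P:=\bigcap_{y\in B(\bar y,\varepsilon)}Q(y)$. Then there are $y^*\in\Lambda(P)$, $v^*\in\wD Q(y_2,z_2)(y^*)$ and $x^*,z^*$ with $\|x^*\|+\frac12\|z^*\|<c$ such that
\[
x^*\in\wD F(x_1,y_1)(y^*+v^*-z^*)+\wN(\Omega,x_3).
\]

\noindent In both cases the base points belong to the respective graphs or to $\Omega$, and satisfy $x_i\in B(\bar x,c)$, $y_i\in B(\bar y,c)$ and $z_2\in B(0,c)$.
\end{cor}

\begin{proof}
Take $\ell=1/2$, so that $P\subseteq P_U$ in both cases. Put $\lambda:=\sqrt\delta$ if $\sqrt\delta<\varepsilon$; otherwise choose any $\lambda\in(\delta/c,\varepsilon)$. Then $\lambda\le\sqrt\delta<c$, $\delta/\lambda<c$ and $\ell\lambda+\delta\le\sqrt\delta<c$. Apply Theorem \ref{main1}(i) with $V=\eta\BB$. For small $\eta$, all the strict bounds hold and $w_2\in U$. The latter gives $\Theta(w_2)^+\subseteq P^+$.
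\end{proof}

\begin{rmk}
The theorems in \cite{DGST} use $c=c_0(\delta)$, denoted there by $\varphi^{-1}(\delta)$ and defined only for $\delta<1/4$. Their conditions on the constants imply $\varepsilon>1/16$ or $\varepsilon>\sqrt\delta-\delta$. In the first case $\delta/\varepsilon<16\delta<4\sqrt\delta+12\delta$, and in the second $\delta/\varepsilon<2\sqrt\delta$. By \eqref{c0}, the value $c=c_0(\delta)$ is admissible in Corollary \ref{cor}. So the corollary implies both theorems, without their Aubin and interiority conditions. When $\varepsilon\ge\sqrt\delta$, it reduces their constant by a factor of more than four.
\end{rmk}

\subsection{Conditions without the coderivative of the vds}

The projection $(x,y)\mapsto y$ is $\ell$-Lipschitz for $\|\cdot\|_\ell$. Hence Theorem \ref{vp} applies on $G$ with no Lipschitz assumption on $F$. This leads to our second main result.

\begin{thm}\label{main2}
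Let $\Theta$ be a vds on $X\times Y$. Assume the following.

(a) \textsc{(Approximate solution condition)} $\bar w=(\bar x,\bar y)$ is an $(\varepsilon,\delta,k)$-nondominated solution wrt $\Theta$.

(b) \textsc{(Continuity condition)} $\Theta$ is $\omega$-continuous on $G\cap U$ for the norm $\|\cdot\|_\ell$.

\noindent Let $\lambda\in(0,\varepsilon)$ and $\Gamma:=\Gamma_{\ell\omega}(\delta,\lambda)$. Then there is $\hat w=(\hat x,\hat y)\in G$, with $\|\hat x-\bar x\|\le\lambda$ and $\|\hat y-\bar y\|\le\ell\lambda$, that has the following properties.

(i) For every $\eta>0$ and every weak$^*$ neighborhood $V$ of zero, there are $w_1\in\Gr F$ and $x_3\in\Omega$, within $\eta$ of $\hat w$ and $\hat x$, and $y^*\in\Lambda(\Theta(\hat w))$ such that
\[
0\in(0,y^*)+\wN(\Gr F,w_1)+\wN(\Omega,x_3)\times\{0\}+\Gamma\BB+V.
\]

(ii) If $k\in\inte\Theta(\bar w)$, there is $y^*\in\Lambda(\Theta(\hat w))$ with $0\in(0,y^*)+N(G,\hat w)+\Gamma\BB$. If, in addition, $\Omega=X$ or $F$ has the Aubin property around $\hat w$, then there are $x^*,z^*$ with
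\begin{equation}\label{free}
x^*\in D^*F(\hat x,\hat y)(y^*-z^*)+N(\Omega,\hat x),\qquad\|x^*\|+\ell\|z^*\|\le\Gamma.
\end{equation}
\end{thm}

\begin{proof}
Fix $\varepsilon'\in(\lambda,\varepsilon)$ and let $M:=\{w\in G\mid\|w-\bar w\|_\ell\le\varepsilon'\}$. By Remark \ref{lip}, Theorem \ref{vp} applies on $M$ to the mapping $(x,y)\mapsto y$, with the modulus $\ell\omega$. It gives $\hat w$ with $\|\hat w-\bar w\|_\ell\le\lambda<\varepsilon'$ and
\[
s_w(y-\hat y)\ge-\Gamma h\quad\text{for all }w\in M,\text{ where }h:=\|w-\hat w\|_\ell.
\]
By \eqref{oc}, $s_{\hat w}(y-\hat y)\ge-\Gamma h-\ell\,\omega(h)\,h$ on $M$. This is \eqref{primal} for the \emph{constant} vds $w\mapsto\Theta(\hat w)$, with $a=\hat y$ and $\gamma=\Gamma$.

A constant vds has closed graph and the Aubin property, and all values of its coderivatives are contained in $\{0\}$. So (i) follows from Proposition \ref{dual}(i). If $k\in\inte\Theta(\bar w)$, then $k\in\inte\Theta(\hat w)$ by \eqref{oc} and Lemma \ref{ger}(iv). Hence (ii) follows from Proposition \ref{dual}(ii) and (R5).
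\end{proof}

\begin{rmk}
Assume the hypotheses of \cite[Theorem 4.10 or 4.15]{DGST}, now in Asplund spaces, and take $\ell=1$. Let $\varepsilon_0\le\varepsilon$ be a radius within which $F$ has the Aubin property and the conclusion of Lemma \ref{aub} holds, with constant $L$. If $\sqrt\delta<\varepsilon_0$, we may take $\lambda=\sqrt\delta$. Then \eqref{free} holds at a single point within $\sqrt\delta$ of $\bar w$, and $\Gamma\le(1+L/2)\sqrt\delta$. Thus the coderivative of the vds can be omitted without changing the order of the error. The multiplier lies in the dual of the cone at $\hat w$, which can be much smaller than $P^+$.
\end{rmk}

\begin{pr}\label{opt}
For all $\ell,\delta,\lambda>0$, the constant $\delta/\lambda$ in Theorem \ref{main1} cannot be decreased. For every modulus $\omega$, the same is true of the constant $\Gamma_{\ell\omega}(\delta,\lambda)$ in Theorem \ref{main2}. This applies to both parts of each theorem, already in finite dimensions, and both for structures $K$ and for structures $Q$.
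\end{pr}

\begin{proof}
Let $\gamma<\beta<\Gamma_{\ell\omega}(\delta,\lambda)$. Take $f$ and $K$ from Theorem \ref{sharp}, with $F=f$, $\Omega=\R$ and $\Theta(x,y)=K(x)$. All the hypotheses of Theorem \ref{main2} hold. Suppose that either conclusion held with $\gamma$ in place of $\Gamma$; in part (i), take $V=\eta\BB$ with $\eta$ small. We would obtain $|\hat x|\le\lambda$, a point $x$ as close to $\hat x$ as we wish, $y^*\in\Lambda(K(\hat x))$, and $x^*\in D^*f(x)(y^*-z^*)$ with $|x^*|+\ell\|z^*\|<\beta$. This contradicts Theorem \ref{sharp}(ii).

For Theorem \ref{main1}, use the same argument with $\omega=0$. Then $K$ is constant, its coderivative contributes nothing, and $\Gamma_0(\delta,\lambda)=\delta/\lambda$.

Finally, in the notation of the proof of Theorem \ref{sharp}, put $Q(v,t):=K(\ell^{-1}\sum_jv_j)$. Since $\ell^{-1}\sum_jg_j(x)=\min\{x_+,b\}$, we have $Q(f(x))=K(x)$ for all $x$. The vds $(x,y)\mapsto Q(y)$ is $\omega$-continuous for $\|\cdot\|_\ell$, so the same example applies.
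\end{proof}

Two other features of the statements cannot be removed.

\begin{ex}
(i) The perturbation $z^*$, which is absent from Theorem \ref{single}, is necessary for set-valued objectives. Let $X=\Omega=\R$, $Y=\R^2$, $K\equiv\R^2_+$, $k=(1,1)$ and $F\equiv\{(u,v)\mid v\ge\delta(e^u-1)\}$. The origin is a $(+\infty,\delta,k)$-nondominated solution, because $v>-\delta$ on the values of $F$. Every normal to $\Gr F$ is a nonnegative multiple of a vector $(0,(\delta e^u,-1))$. Hence $D^*F(x,y)(y^*)=\emptyset$ for all $(x,y)\in\Gr F$ and all $y^*\in\R^2_+\setminus\{0\}$.

(ii) The one-point rules \eqref{formK}, \eqref{formQ} and \eqref{free} need a qualification condition on $F$ and $\Omega$. Let $X=Y=\R$, $f(x)=x^{1/3}$, $\Omega=\{0\}$, $K\equiv\R_+$ and $k=1$. Then $D^*f(0)(v^*)=\emptyset$ for $v^*\ne0$. These rules would force $z^*=y^*=1$, which is impossible when $\delta/\lambda<\ell$.
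\end{ex}

\section{Conclusions}\label{s5}

We have obtained two kinds of necessary conditions for approximately nondominated solutions, each with its optimal constant. If the coderivative of the vds is allowed, closed graphs and a common direction $k$ suffice, and the error at distance $\lambda$ is $\delta/\lambda$. This contains and strengthens the main theorems of \cite{DGST}. If only the cone at the new point is used, the error is $\Gamma_{\ell\omega}(\delta,\lambda)$. The same number is the threshold for the existence of an exact nondominated solution of the perturbed problem.

The extremal examples in Theorem \ref{sharp} use image spaces of growing dimension. We do not know the best constant for a general modulus when the dimension of $Y$ is fixed. It would also be interesting to treat domination sets that are not convex cones, since the proof of Theorem \ref{vp} relies on the sublinearity of the scalarizing functionals.

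\end{document}
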